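\documentclass[conference,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\mbox{\,$\blacksquare$}\par\medskip}

\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Peak Age Optimal Intermittent Status Updating Without Optimal Stopping Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We revisit Ozel's intermittent status updating model, in which a batteryless node spends each recharge either on sending its stored packet or on sensing a new one. For independent and identically distributed (i.i.d.) durations, Ozel showed that an age threshold minimizes the average peak age of information (AoI) among renewal policies, and that this threshold is the unique solution of a fixed point equation. We prove the theorem by adding up the peaks along a sample path. The optimization then reduces to the fact that a sum is largest when exactly its positive terms are kept. The only other tools are the intermediate value theorem and the strong law of large numbers. There is no Bellman equation and no Wald identity. Since the proof never asks how packets are selected, it also shows that the threshold is almost surely optimal in the long run among all schedules that send infinitely many packets, including those that know all packet ages in advance.
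\end{abstract}

\section{Introduction}

This paper concerns the \textit{intermittent status updating} model of Ozel \cite{ozel}. An energy harvesting node senses a packet, runs out of energy, and waits for a recharge while the packet grows older. It must then send the packet or replace it. Freshness at the receiver is measured by the peaks of the age of information \cite{kaul}. The main result of \cite{ozel}, its Theorem~1, is that the best renewal policy sends a packet exactly when its age is below a fixed threshold.

The proof in \cite{ozel} passes to a single renewal cycle, applies Wald's identity, appeals to the Wald--Bellman equation, and differentiates the cost of a threshold rule. Ozel and Rafiee \cite{ozelrafiee} use dynamic programming for a version with erasures, feedback and a constant transmission time, and express the optimal cost through the threshold. Champati et al.\ \cite{champati} prove optimality of a fixed threshold among causal policies in a related model with preemption.

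The one-cycle problem is the minimization form of the classical house-selling problem \cite{macqueen,chowrobbins}, \cite[Ch.~4]{ferguson}. The shortest solution known to us bounds the accepted value by a sum of positive parts and evaluates that sum by Wald's identity; see Robbins \cite{robbins} and also \cite{klass}. Kleinberg, Waggoner and Weyl \cite[Lemma~1]{kww} use the same bound, one observation at a time, for Pandora's box problem, for which Choi \cite{choi} recently gave another proof. All of these arguments rely on the next observation being independent of the decision to take it.

We borrow the positive-part bound from these works and remove the stopping problem around it. The node senses forever, so it pays for every packet sooner or later, whatever it decides. A policy merely selects a subsequence, and the best subsequence can be read off term by term. The resulting proof has fewer steps and needs fewer hypotheses: its lower bound holds for every infinite subsequence, causal or not. The use of the strong law in place of Wald's identity has a precedent in Blackwell's proof of that identity \cite{blackwell}. Section~\ref{sec:disc} compares the proofs step by step.

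\section{System Model}
\label{sec:model}

The model is that of \cite{ozel}, but we number \textit{all} sensed packets $k=1,2,\dots$, including the discarded ones. Packet $k$ takes time $C_k$ to sense, and the next recharge comes $I_k$ later. At that moment the packet has age
\[
A_k=C_k+I_k ,
\]
and the node either transmits it or starts sensing packet $k+1$. The $i$th \textit{cycle} ends with the $i$th delivery. It begins with an outage of length $I_{0,i}$, and its transmission lasts $T_i$. The four sequences of durations are nonnegative, i.i.d.\ and mutually independent. Recharges are Poisson, so $I_k$ and $I_{0,i}$ are exponential with rate $\lambda$. We assume $\E[C],\E[T]<\infty$, so that $0<\E[A]<\infty$.

A \textit{schedule} is any infinite sequence $k_1<k_2<\cdots$, which lists the packets that are sent. The system time of the $i$th delivered packet and the length of the following cycle are
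\begin{equation}\label{eq:SY}
S_i=A_{k_i}+T_i,\quad
Y_{i+1}=I_{0,i+1}+\!\!\sum_{k_i<k\le k_{i+1}}\!\!A_k+T_{i+1}.
\end{equation}
In that cycle the AoI climbs from $S_i$ to the peak $S_i+Y_{i+1}$. The average peak AoI is the long-run value of
\begin{equation}\label{eq:avg}
\Delta^p_n=\frac1n\sum_{i=1}^n\,(S_i+Y_{i+1}),
\end{equation}
as in \cite[Eq.~(2)]{ozelrafiee}.

The policies of \cite{ozel} are the \textbf{renewal policies}. They send the $\tilde n$th packet of each cycle, using the same rule $\tilde n$ every time. Whether $\tilde n=j$ may depend on the initial outage $I_0$ of the cycle, on its first $j$ ages, and on independent randomization. Let $\mathcal M$ be the set of such rules with $\E[\tilde n]<\infty$. Given that the first cycle has $\tilde n=j$, the unused durations are independent of that cycle and keep their original law. The cycles are therefore i.i.d., and the strong law for nonnegative variables gives
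\begin{equation}\label{eq:renewal}
\lim_{n\to\infty}\Delta^p_n=\E[S]+\E[Y]\triangleq\E[\Delta^p]\quad\text{a.s.}
\end{equation}
This is the quantity minimized over $\mathcal M$ in \cite{ozel}.

\section{Average Peak AoI Minimization}

Fix a schedule, write $m=k_{n+1}$, and let $B_n=\sum_{i=1}^n A_{k_i}$ be the total age of the first $n$ packets sent. Substituting (\ref{eq:SY}) in (\ref{eq:avg}),
\begin{align}
\Delta^p_n&=\frac1n\sum_{i=1}^n\,(T_i+I_{0,i+1}+T_{i+1})+R_n,\label{eq:split}\\
R_n&\triangleq\frac1n\Big(B_n+\sum_{k_1<k\le m}A_k\Big).\nonumber
\end{align}
The first term of (\ref{eq:split}) does not involve the schedule and tends to $\frac1\lambda+2\E[T]$ almost surely. Only $R_n$ is left to minimize.

A water-filling picture suggests the answer. Draw the ages as columns of unit width. Then $R_n$ is the mean level reached when a volume $\sum A_k$ of water is placed on the $n$ columns that were sent. The level is lowest when the water may settle freely, and then it covers exactly the columns below that level.

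\begin{Theorem}\label{thm}
In the model of Section~\ref{sec:model}, the equation
\begin{equation}\label{eq:fixed}
W=\frac{\E[A]}{\Pr(A<W)}+\E[A\mid A<W]
\end{equation}
has exactly one solution $W_{th}$. With probability one, every schedule satisfies
\begin{equation}\label{eq:bound}
\liminf_{n\to\infty}\Delta^p_n\ \ge\ \frac1\lambda+2\E[T]+W_{th},
\end{equation}
and $\Delta_n^p$ converges to the right side when exactly the packets with $A_k<W_{th}$ are sent. In particular, $\E[\Delta^p]$ is minimized over $\mathcal M$ by stopping at the first age below $W_{th}$, a rule that uses neither $I_0$ nor the earlier ages.
\end{Theorem}

The first and last assertions together are Theorem~1 of \cite{ozel}.

\begin{Proof}
Write $x^+=\max\{x,0\}$. Multiplied by $\Pr(A<W)$, equation (\ref{eq:fixed}) reads
\begin{equation}\label{eq:level}
\E[(W-A)^+]=\E[A].
\end{equation}
Conversely, (\ref{eq:level}) forces $\Pr(A<W)>0$, so the two equations are equivalent. The left side of (\ref{eq:level}) is $1$-Lipschitz in $W$, vanishes for $W\le0$, and is at least $\E[A]$ at $W=2\E[A]$. Hence a solution exists. Let $W>0$ be any solution.

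A sum is largest when exactly its positive terms are kept. Thus every schedule satisfies
\[
nW-B_n=\sum_{i=1}^n(W-A_{k_i})\ \le\ \sum_{k<m}(W-A_k)^+,
\]
and therefore
\begin{equation}\label{eq:key}
\frac{R_n}{W}\ \ge\ \frac{B_n+\sum_{k_1<k\le m}A_k}{B_n+\sum_{k<m}(W-A_k)^+}\,,
\end{equation}
with equality if exactly the packets with $A_k<W$ are sent.

By the strong law and (\ref{eq:level}), the running averages of $A_k$ and of $(W-A_k)^+$ both tend to $\E[A]>0$, on an event of probability one that does not involve the schedule. On this event infinitely many $A_k$ are below $W$, and the ratio of the two sums in (\ref{eq:key}) tends to $1$. Adding $B_n\ge0$ to both only moves the ratio closer to $1$. So $\liminf R_n\ge W$ for every schedule, and $R_n\to W$ for the threshold schedule.

Every solution $W$ thus equals the least possible value of $\liminf R_n$, so the solution is unique. The claims on $\Delta_n^p$ follow from (\ref{eq:split}). The claim on $\E[\Delta^p]$ follows from (\ref{eq:renewal}), since the threshold rule has a geometric $\tilde n$ and so lies in $\mathcal M$.
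\end{Proof}

\begin{remark}\label{rem}
Apart from its last sentence, the proof uses independence only to make running averages converge. By Birkhoff's theorem, the running averages of an integrable stationary ergodic sequence converge almost surely to its mean. Hence the first two assertions of Theorem~\ref{thm} hold, with the same proof, if each of $\{A_k\}$, $\{I_{0,i}\}$ and $\{T_i\}$ is merely nonnegative, stationary and ergodic with finite mean, where $\E[A]>0$ and $\E[I_0]=\frac1\lambda$. Here, as in the theorem, the schedule does not alter these sequences. In particular, $T_i$ belongs to the $i$th transmission, whichever packet it carries.
\end{remark}

\subsection{An Example}
\label{sec:ex}

The bound (\ref{eq:bound}) holds even where its one-cycle counterpart fails. Take $C=0$ and $\lambda=1$, so that $A$ is exponential with mean $1$. Then (\ref{eq:level}) becomes $W+e^{-W}=2$ with $W>0$, and $W_{th}\approx1.84$.

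Apart from $I_0+2T$, a cycle costs $A_1+\dots+A_{\tilde n}+A_{\tilde n}$. Suppose the node sees one packet ahead, and takes $\tilde n=1$ if $A_1\le 2A_2$ and $\tilde n=2$ otherwise. Its first cycle has mean cost
\[
\E[A_1+\min\{A_1,2A_2\}]=1+\tfrac23<W_{th}.
\]
Yet Theorem~\ref{thm} shows that repeating this rule gives a long-run cost of at least $W_{th}$. The node stops early when it sees an old packet coming, but that packet then opens the next cycle. Causality matters only after the process has been cut into cycles.

\subsection{Discussion}
\label{sec:disc}

The shortest route from the average peak AoI to the theorem of \cite{ozel} that we can assemble from earlier work has five steps:
\begin{enumerate}
\item Pass to one cycle by the strong law, as in (\ref{eq:renewal}).
\item Apply Wald's identity to get $\E[\sum_{k\le\tilde n}A_k]=\E[\tilde n]\E[A]$.
\item Solve (\ref{eq:level}).
\item Bound $W-A_{\tilde n}$ by $\sum_{k\le\tilde n}(W-A_k)^+$, with equality for the threshold rule \cite{robbins,kww}.
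\item Apply Wald's identity again, or its term-by-term proof, to see that this sum also has mean $\E[\tilde n]\E[A]$.
\end{enumerate}
Our proof keeps the strong law and steps 3 and 4, for which we claim no novelty. It drops steps 2 and 5. These are the steps that take the expectation of a randomly stopped sum, and they need $\{\tilde n\ge k\}$ to be independent of $A_k$. In their place stands the ratio in (\ref{eq:key}), which tends to $1$ whatever the schedule does. Section~\ref{sec:ex} and Remark~\ref{rem} confirm that the independence argument has been removed, since the proof works without it.

This comparison starts from the average of the peaks, which is the quantity that the model asks about. If one instead takes $\E[S]+\E[Y]$ as the definition, the earlier route skips step 1 while ours still needs (\ref{eq:renewal}). The two proofs are then of similar length, and the gain lies in the weaker hypotheses.

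\section{Conclusions}

We proved the threshold theorem of \cite{ozel}, including existence and uniqueness of the threshold, from one sample path inequality and the strong law of large numbers. The threshold is a water level, and the optimal average peak AoI exceeds it by $\frac1\lambda+2\E[T]$. For i.i.d.\ or stationary ergodic durations with finite means, almost surely no schedule that sends infinitely many packets does better in the long run.

\end{document}
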